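# A topological Carathéodory theorem for optimization problems with value function objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules for minmax and bilevel programs with $n$ upper-level variables contain convex combinations over $n+1$ solutions of an inner problem. We bound the number of solutions needed by an explicit index, computed from the rational Betti numbers of the solution sets near the reference point. The data may be nonsmooth and the constraints of operator type. We assume nonempty, locally uniformly bounded solution sets and the usual calmness and coderivative qualification conditions. One solution suffices if these sets are acyclic, and $1+\lfloor n/2\rfloor$ suffice if they are connected. If they have no odd-dimensional cohomology, their largest Euler characteristic is a bound for every $n$. For minmax and pessimistic programs, the index cannot be lowered for any $n$ or any finite sequence of Betti numbers.

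**Keywords.** minmax programming, optimistic and pessimistic bilevel programming, value functions, optimality conditions, Carathéodory number, symmetric join

**AMS subject classifications.** 90C47, 90C31, 90C46, 49J53, 52A35

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed and let $F,f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be locally Lipschitz continuous. We consider the optimistic and pessimistic bilevel programs

$$(P_o)\qquad \text{minimize }\ \varphi_o(x):=\min_y\{F(x,y)\mid y\in S(x)\}\ \text{ subject to } x\in X,$$

$$(P_p)\qquad \text{minimize }\ \varphi_p(x):=\max_y\{F(x,y)\mid y\in S(x)\}\ \text{ subject to } x\in X.$$

Here $S(x)$ is the solution set, and $\varphi(x)$ will be the optimal value, of the lower-level problem

$$\min_y\{f(x,y)\mid y\in K(x)\},\qquad K(x):=\{y\mid (x,y)\in\Omega\cap h^{-1}(\Lambda)\}.\tag{1.1}$$

The sets $\Omega$ and $\Lambda$ are closed and $h$ is locally Lipschitz continuous. We write $S_o(x)$ and $S_p(x)$ for the subsets of $S(x)$ on which $\varphi_o(x)$ and $\varphi_p(x)$ are attained. For constant $f$, problem $(P_p)$ is the minmax program.

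Zemkoho [27] derived optimality conditions for these problems by estimating the subdifferentials of their value functions; see also [8, 9, 17]. A basic subgradient of a minimum value function comes from a single solution of the inner problem. The functions $-\varphi$ and $\varphi_p$, however, are maximum value functions. Their subdifferentials are estimated by convex hulls, and Carathéodory's theorem then introduces $n+1$ inner solutions, each with its own multipliers. The same number appears in the classical conditions for minmax programs [22]. The general pessimistic conditions in [27] contain two such families of points.

How to avoid these combinations is discussed in [27] after Theorem 3.2. The two remedies used there and in [8, 17] are convexity of the lower-level data jointly in $(x,y)$ and inner semicontinuity of the solution mapping. Both are restrictive: each can fail for a linear program whose cost vector is the parameter. The recent papers [18, 25] approach the pessimistic problem through single-level reformulations, which require differentiable data. This leaves a basic question: how many inner solutions does a multiplier rule need, and which property of the problem decides it?

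We give an answer in terms of the topology of the solution sets. For a nonempty compact set $A$, let $b_j(A)$ be the dimension of its $j$th reduced Čech cohomology space over $\mathbb Q$. Thus $b_0(A)+1$ is the number of components of $A$. Call a sequence $(a_j)_{j\ge0}$ of nonnegative integers *admissible* for $A$ if

$$a_j\le b_j(A)\ \text{ for even } j,\qquad a_j=0\ \text{ for odd } j \text{ with } b_j(A)=0.$$

The *Carathéodory index* of $A$ is

$$\kappa_n(A):=1+\max\Big\{\sum_j a_j\ \Big|\ (a_j)\text{ admissible for }A,\ \sum_j (j+1)a_j\le n\Big\}.\tag{1.2}$$

This is a knapsack problem of capacity $n$ in which a $j$-dimensional class weighs $j+1$. An even-dimensional class may be used once, and an odd-dimensional class any number of times. For a mapping $P$ with nonempty compact values around $\bar x$, put

$$\kappa(P,\bar x):=\lim_{\varepsilon\downarrow0}\ \max_{\|x-\bar x\|\le\varepsilon}\kappa_n(P(x)).$$

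Our main result, Theorem 3.6, is that $\kappa(P,\bar x)$ solutions suffice, where $P$ is the solution mapping of the inner problem. It assumes that $P$ is nonempty-valued and uniformly bounded around $\bar x$, together with the standard qualification condition for Lipschitz continuity of the value function. Some special cases are listed below.

| All solution sets near $\bar x$ | Sufficient number of solutions |
|---|---|
| are arbitrary | $n+1$ |
| are connected | $1+\lfloor n/2\rfloor$ |
| have at most $N\le n+1$ components, and $b_j=0$ for $1\le j\le k-2$, where $k\ge2$ | $N+\lfloor (n+1-N)/k\rfloor$ |
| are complex projective spaces | $\lfloor\sqrt{n+1}\rfloor$ |
| have no odd-dimensional cohomology | their largest Euler characteristic |
| are convex, contractible or rationally acyclic | $1$ |

Theorem 6.4 is a converse. If the value (1.2) is lowered for one $n$ and one finite sequence of Betti numbers, then the multiplier rule fails for a minmax program with a biaffine objective. The distinction between even and odd dimensions is also real. Two solutions suffice if all nearby solution sets are even-dimensional spheres, but no bound independent of $n$ holds if spheres of all dimensions are allowed.

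The proof draws on several known ideas. The degree argument for acyclic-valued mappings goes back to Eilenberg and Montgomery [11], and fibrewise joins go back to Schwarz [23]; see [15] for a version with finitely supported measures. Spaces of such measures were used by Bahri and Coron [1]. Kallel and Karoui [14] related their homology to that of symmetric products, whose Betti numbers were found by Macdonald [16]. In convex geometry, the closest results we know are the refinements of Carathéodory's theorem due to Fenchel and to Bárány and Karasev (see [2]), and Dobbins' theorem on skeleta of polytopes [10]. To our knowledge, the index (1.2), the resulting subdifferential estimate and its converse are new.

Section 2 collects the tools. Section 3 proves the estimate for a general value function. Sections 4 and 5 apply it to $(P_o)$ and $(P_p)$. Section 6 treats the minmax program and contains a minimax theorem and the converse.

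## 2. Tools from variational analysis and topology

We follow [21]. The symbols $\widehat\partial$, $\partial$ and $\partial^\infty$ denote the Fréchet, basic and singular subdifferentials, and $N_C$ is the basic normal cone to $C$. The indicator function of $C$ is $\delta_C$, the closed unit ball is $\mathbb B$, and $\Delta_q:=\{v\in\mathbb R^q_+\mid\sum_s v_s=1\}$.

For closed $C$, the mapping $N_C$ has a closed graph. For a lower semicontinuous function $\phi$ that is finite at $z$, we have by [21, Theorem 8.9]

$$\partial\phi(z)=\{w\mid (w,-1)\in N_{\operatorname{epi}\phi}(z,\phi(z))\},\qquad \partial^\infty\phi(z)=\{w\mid (w,0)\in N_{\operatorname{epi}\phi}(z,\phi(z))\}.\tag{2.1}$$

If $g$ is Lipschitz continuous near $z$, then $\operatorname{co}\partial g(z)$ is its Clarke subdifferential [6] and $\partial(-g)(z)\subseteq-\operatorname{co}\partial g(z)$. If moreover $C$ is closed and $z\in C$, then

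$$\partial(g+\delta_C)(z)\subseteq\partial g(z)+N_C(z),\qquad \partial^\infty(g+\delta_C)(z)\subseteq N_C(z).\tag{2.2}$$

A mapping $P$ is *inner semicontinuous* at $(\bar x,\bar y)\in\operatorname{gph}P$ if $\operatorname{dist}(\bar y,P(x))\to0$ as $x\to\bar x$. A mapping $\Phi$ is *calm* at $(0,\bar z)\in\operatorname{gph}\Phi$ if there is $\ell>0$ with $\operatorname{dist}(z,\Phi(0))\le\ell\|u\|$ for all $(u,z)\in\operatorname{gph}\Phi$ near $(0,\bar z)$. Let $\Phi(u)=\{z\in C\mid g(z)+u\in D\}$, with $C,D$ closed and $g$ Lipschitz continuous near $\bar z$. If $\Phi$ is calm at $(0,\bar z)$, then by [13, Theorem 4.1]

$$N_{\Phi(0)}(\bar z)\subseteq\bigcup_{u\in N_D(g(\bar z))}\partial\langle u,g\rangle(\bar z)+N_C(\bar z).\tag{2.3}$$

For a lower semicontinuous function $\phi:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$, define

$$\begin{gathered}V(x):=\inf_y\phi(x,y),\qquad P(x):=\{y\mid\phi(x,y)=V(x)<\infty\},\\ M(x,y):=\{x^*\mid (x^*,0)\in\partial\phi(x,y)\}.\end{gathered}\tag{2.4}$$

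We use two assumptions at a point $\bar x$.

- **(A1)** $P$ is nonempty-valued and uniformly bounded on a neighborhood of $\bar x$.
- **(A2)** If $y\in P(\bar x)$ and $(x^*,0)\in\partial^\infty\phi(\bar x,y)$, then $x^*=0$.

Suppose that $\operatorname{dom}\phi\subseteq\mathbb R^n\times Y$ for a compact set $Y$ and that $V(\bar x)$ is finite. By [21, Theorem 10.13 and Corollary 10.14],

$$\partial V(\bar x)\subseteq\bigcup_{y\in P(\bar x)}M(\bar x,y),\quad\text{and (A2) implies that $V$ is Lipschitz continuous near }\bar x.\tag{2.5}$$

Under (A1) we may, and always do, assume that such a set $Y$ exists. Indeed, adding the indicator function of a large ball in $y$ changes neither $V$ nor $P$ near $\bar x$, nor the subdifferentials of $\phi$ at the corresponding points of $\operatorname{gph}P$.

All cohomology has rational coefficients. We write $\widetilde H^*$ for reduced Čech cohomology and $H^*_{\rm c}$ for cohomology with compact supports. The following facts hold for locally compact metrizable spaces.

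- **(T1)** If $D=([0,\infty)\times A)/(\{0\}\times A)$ is the open cone over a nonempty compact space $A$, then $H^0_{\rm c}(D)=0$ and $H^{j+1}_{\rm c}(D)\cong\widetilde H^j(A)$ for $j\ge0$. This follows from the exact sequence of the apex and its complement.
- **(T2)** The cross product identifies $H^*_{\rm c}(D^q)$ with $H^*_{\rm c}(D)^{\otimes q}$ [5, Section II.15]. Exchanging adjacent factors of degrees $i$ and $j$ introduces the sign $(-1)^{ij}$.
- **(T3)** If a finite group $\mathfrak G$ acts on $D$, then $H^*_{\rm c}(D/\mathfrak G)$ is isomorphic to the invariant subspace of $H^*_{\rm c}(D)$ [5, Section II.19].
- **(T4)** (Vietoris–Begle theorem [24, Theorem 6.9.15].) Let $\pi$ be a continuous surjection between compact spaces. If all its fibres have $\widetilde H^j=0$ for $j<n$, then $\pi$ induces isomorphisms on $\widetilde H^j$ for $j<n$.

## 3. Sensitivity analysis of a general value function

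We first compute the entries of the table in Section 1.

**Proposition 3.1** (values of the index). *Let $A$ be nonempty and compact.*

(i) *We have $\kappa_n(A)\le n+1$, and $\kappa_n(A)=1$ if and only if $b_j(A)=0$ for all $j<n$.*

(ii) *Let $k\ge2$ and $1\le N\le n+1$. If $A$ has at most $N$ components and $b_j(A)=0$ for $1\le j\le k-2$, then $\kappa_n(A)\le N+\lfloor(n+1-N)/k\rfloor$.*

(iii) *If $b_j(A)=0$ for all odd $j$, then $\kappa_n(A)\le\chi(A):=1+\sum_jb_j(A)$.*

(iv) *We have $\kappa_n(\mathbb{CP}^{\ell-1})=\min\{\ell,\lfloor\sqrt{n+1}\rfloor\}$.*

*Proof.* Assertions (i) and (iii) are immediate from (1.2). In (ii), a feasible sequence satisfies $a_0\le N-1$ and $\sum_ja_j\le a_0+\lfloor(n-a_0)/k\rfloor$. The last expression is nondecreasing in $a_0$. In (iv), the weights $3,5,\dots,2\ell-1$ are each available once, and the smallest $q-1$ of them add up to $q^2-1$. □

For a nonempty compact set $A\subseteq\mathbb R^m$, the set $C(A):=\{(v,vy)\mid v\ge0,\ y\in A\}$ is an open cone over $A$. The symmetric group $\mathfrak S_q$ permutes the factors of $C(A)^q$. The *symmetric join* of $A$ is the compact metrizable space

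$$J_q(A):=\big\{\big((v_s,v_sy_s)\big)_{s=1}^q\ \big|\ v\in\Delta_q,\ y_s\in A\big\}\big/\mathfrak S_q.$$

The next lemma adapts the computations of [14, 16] to arbitrary compact sets.

**Lemma 3.2** (cohomology of the symmetric join). *If $q\ge\kappa_n(A)$, then $\widetilde H^j(J_q(A))=0$ for all $j<n$.*

*Proof.* Scaling by $\sum_sv_s$ shows that $C(A)^q/\mathfrak S_q$ is the open cone over $J_q(A)$. Put $E:=H^*_{\rm c}(C(A))$. By (T1), $E$ vanishes in degree $0$ and has dimension $b_j(A)$ in degree $j+1$. By (T1)–(T3), the space $\widetilde H^{d-1}(J_q(A))$ is isomorphic to the degree $d$ part of the invariant subspace of $E^{\otimes q}$.

That subspace is spanned by the symmetrizations of tensors $e_1\otimes\dots\otimes e_q$ with factors from a homogeneous basis of $E$. If a basis element of odd degree occurs twice, then exchanging its two positions changes the sign of the tensor, so the symmetrization is zero.

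Consider a tensor of degree $d$ with nonzero symmetrization, and let $a_j$ count its factors of degree $j+1$. By the preceding observation, $(a_j)$ is admissible for $A$. Moreover, $\sum_ja_j=q$ and $\sum_j(j+1)a_j=d$. Since $q\ge\kappa_n(A)$, definition (1.2) forces $d>n$. □

**Theorem 3.3** (zeros at measures of small support). *Let $B=t\mathbb B\subseteq\mathbb R^n$ with $t>0$. Let $P:B\rightrightarrows\mathbb R^m$ have nonempty values and a compact graph, and suppose that $\kappa_n(P(x))\le q$ for all $x\in B$. Let $\mathcal Z$ be the set of pairs $(x,\mu)$, where $x\in B$ and $\mu$ is a probability measure carried by at most $q$ points of $P(x)$. Give measures the weak topology. If $G:\mathcal Z\to\mathbb R^n$ is continuous and*

$$\langle G(x,\mu),x\rangle>0\quad\text{whenever }\|x\|=t,\tag{3.1}$$

*then $G$ has a zero.*

*Proof.* Let $Y$ be a compact set containing all values of $P$, and put

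$$Z:=\{(x,\sigma)\in B\times J_q(Y)\mid\sigma\in J_q(P(x))\}.$$

This space is a continuous image of the compact set

$$\{(x,v,y_1,\dots,y_q)\mid x\in B,\ v\in\Delta_q,\ y_s\in P(x)\}.$$

Hence $Z$ is compact and carries the quotient topology. The measure with masses $v_s$ at the points $y_s$ depends only on the corresponding element of $J_q(Y)$. We may therefore regard $G$ as a continuous function on $Z$.

Let $\pi:Z\to B$ be the projection, let $\Sigma$ be the boundary of $B$, and put $Z_0:=\pi^{-1}(\Sigma)$. The fibres of $\pi$ are the spaces $J_q(P(x))$. By Lemma 3.2 and (T4), we have $\widetilde H^{n-1}(Z)=0$, and $\pi$ induces an isomorphism from $\widetilde H^{n-1}(\Sigma)\cong\mathbb Q$ onto $\widetilde H^{n-1}(Z_0)$.

Suppose that $G$ has no zero. Then $G|_{Z_0}:Z_0\to\mathbb R^n\setminus\{0\}$ extends to $Z$, so it induces the zero map on $\widetilde H^{n-1}$. By (3.1), the straight-line homotopy joins it to $\pi|_{Z_0}$ within $\mathbb R^n\setminus\{0\}$. The latter map induces a nonzero map on $\widetilde H^{n-1}$, a contradiction. □

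We now return to the value function (2.4). Two lemmas prepare the application of Theorem 3.3 to nonsmooth data.

**Lemma 3.4** (compactness of the multiplier sets). *Let (A1) and (A2) hold at $\bar x$. Then they hold at every point of some closed ball $U$ centered at $\bar x$, and the sets*

$$\Gamma:=\{(x,y)\mid x\in U,\ y\in P(x)\},\qquad\{(x,y,x^*)\mid(x,y)\in\Gamma,\ x^*\in M(x,y)\}$$

*are compact.*

*Proof.* By (2.5), we can choose $U$ so that (A1) holds at its points and $V$ is continuous on it. Since $\phi$ is lower semicontinuous, $\Gamma$ is compact. Therefore

$$E:=\{(x,y,x^*,\lambda)\mid(x,y)\in\Gamma,\ (x^*,0,-\lambda)\in N_{\operatorname{epi}\phi}(x,y,V(x)),\ \|x^*\|^2+\lambda^2=1\}$$

is compact. On $E$ we have $\lambda\ge0$. By (A2) and (2.1), $\lambda>0$ when $x=\bar x$. After shrinking $U$, we have $\lambda>0$ on all of $E$. This gives (A2) throughout $U$. The second set in the statement is the image of $E$ under the continuous map $(x,y,x^*,\lambda)\mapsto(x,y,x^*/\lambda)$. □

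Part (ii) of the next lemma is a nonsmooth form of the lower Dini estimate of Gauvin and Dubeau [12]. Part (iii) is well known, cf. [8, 17].

**Lemma 3.5** (multipliers at a prescribed solution). *Let (A1) and (A2) hold at $\bar x$, and let $y\in P(\bar x)$.*

(i) *The set $M(\bar x,y)$ is nonempty.*

(ii) *Let $t_k\downarrow0$, $d_k\to d$ and $y_k\to y$ with $y_k\in P(\bar x+t_kd_k)$. Then some $x^*\in M(\bar x,y)$ satisfies*

$$\langle x^*,d\rangle\le\limsup_{k\to\infty}\frac{V(\bar x+t_kd_k)-V(\bar x)}{t_k}.\tag{3.2}$$

(iii) *If $P$ is inner semicontinuous at $(\bar x,y)$, then $\partial V(\bar x)\subseteq M(\bar x,y)$.*

*Proof.* For $\eta>0$, put

$$\theta(z):=\max\{\|z-y\|-\eta,0\}^2,\qquad W(x):=\inf_z\{\phi(x,z)+\theta(z)\}.$$

Then $W(\bar x)=V(\bar x)$, and the infimum at $\bar x$ is attained exactly on $P(\bar x)\cap(y+\eta\mathbb B)$. The function $\theta$ is continuously differentiable, and its gradient vanishes on this set. By (2.5), $W$ is Lipschitz continuous near $\bar x$ and

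$$\partial W(\bar x)\subseteq\bigcup\{M(\bar x,z)\mid z\in P(\bar x),\ \|z-y\|\le\eta\}.\tag{3.3}$$

In the situation of (ii), $W$ and $V$ agree at $\bar x+t_kd_k$ for large $k$. Lebourg's mean value theorem [6, Theorem 2.3.7] and the closedness of the Clarke subdifferential give an element of $\operatorname{co}\partial W(\bar x)$ satisfying (3.2). As this inequality is linear, some element of $\partial W(\bar x)$ satisfies it too. Now use (3.3), let $\eta\downarrow0$ and apply Lemma 3.4. This proves (ii). Assertion (i) is the case $d_k=0$, $y_k=y$.

In (iii), $W=V$ near $\bar x$ for each $\eta$. The assertion again follows from (3.3) and Lemma 3.4. □

For a family of sets $L(y)\subseteq\mathbb R^n$, $y\in A$, we write

$$\operatorname{co}_q(L;A):=\Big\{\sum_{s=1}^qv_sx_s^*\ \Big|\ v\in\Delta_q,\ y_s\in A,\ x_s^*\in\operatorname{co}L(y_s)\Big\}.$$

This set is contained in $\operatorname{co}\bigcup_{y\in A}L(y)$, with equality for $q=n+1$.

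**Theorem 3.6** (subdifferential of a maximum value function). *Let $\phi$ be lower semicontinuous, let (A1) and (A2) hold at $\bar x$, and put $q:=\kappa(P,\bar x)$. Then $V$ is Lipschitz continuous near $\bar x$ and*

$$\partial(-V)(\bar x)\subseteq-\operatorname{co}_q\big(M(\bar x,\cdot);P(\bar x)\big).\tag{3.4}$$

*Proof.* Lipschitz continuity follows from (2.5). Take $U$ as in Lemma 3.4, so small that $\kappa_n(P(x))\le q$ on $U$. We may assume that $\bar x=0$. In Steps 1–3 we consider a Fréchet subgradient $-p\in\widehat\partial(-V)(0)$, so that

$$V(x)\le V(0)+\langle p,x\rangle+o(\|x\|).\tag{3.5}$$

*Step 1: multipliers on a small sphere.* Fix $\eta>0$ and put

$$Q(y):=\operatorname{co}\bigcup\{M(0,z)\mid z\in P(0),\ \|z-y\|<\eta\}.$$

We claim that the following hold for all sufficiently small $t>0$.

- (a) If $\|x\|\le t$ and $y\in P(x)$, then $Q(y)\ne\emptyset$.
- (b) If $\|x\|=t$ and $y\in P(x)$, then $\langle\xi-p,x\rangle<\eta t$ for some $\xi\in Q(y)$.

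Property (a) follows from the compactness of $\Gamma$ and Lemma 3.5(i). Suppose that (b) fails at points $(t_kd_k,y_k)\in\Gamma$ with $t_k\downarrow0$ and $\|d_k\|=1$. Along a subsequence, $d_k\to d$ and $y_k\to y\in P(0)$. Lemma 3.5(ii) and (3.5) give $\xi\in M(0,y)$ with $\langle\xi-p,d\rangle\le0$. For large $k$ we then have $\xi\in Q(y_k)$ and $\langle\xi-p,d_k\rangle<\eta$, a contradiction.

*Step 2: a continuous choice of multipliers.* Fix such a $t<\eta$ with $t\mathbb B\subseteq U$, and let $\Gamma_t$ be the graph of $P$ over $t\mathbb B$. Call $\xi$ *allowed* at $(x,y)\in\Gamma_t$ if $\xi\in Q(y)$ and

$$\|x\|<t\quad\text{or}\quad\langle\xi-p,x\rangle<\eta t.$$

At each point, the allowed vectors form a nonempty convex set. For fixed $\xi$, the points at which $\xi$ is allowed form a relatively open subset of $\Gamma_t$, because membership in $Q(y)$ is certified by finitely many strict inequalities $\|z-y\|<\eta$. A partition of unity on the compact set $\Gamma_t$ thus gives a continuous function $\xi:\Gamma_t\to\mathbb R^n$ whose value at each point is allowed there.

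*Step 3: reduction to $q$ points.* Define

$$G(x,\mu):=\frac{\eta}{t}\,x+p-\int\xi(x,y)\,d\mu(y).$$

This function is continuous on $\mathcal Z$, as one sees by extending $\xi$ continuously to $t\mathbb B\times Y$. It satisfies (3.1) by Step 2. Theorem 3.3 gives $x\in t\mathbb B$, points $y_1,\dots,y_q\in P(x)$ and $v\in\Delta_q$ with

$$\Big\|p-\sum_{s=1}^qv_s\,\xi(x,y_s)\Big\|\le\eta.$$

Each $\xi(x,y_s)$ is a convex combination of $n+1$ vectors from sets $M(0,z)$ with $z\in P(0)$ and $\|z-y_s\|<\eta$. Let $\eta\downarrow0$. By Lemma 3.4, all these points, vectors and coefficients converge along a subsequence. For fixed $s$, the $n+1$ points $z$ have the same limit as $y_s$. Hence $p\in\operatorname{co}_q(M(0,\cdot);P(0))$.

*Step 4: basic subgradients.* Let $-p\in\partial(-V)(0)$. There are $x_k\to0$ and $p_k\to p$ with $-p_k\in\widehat\partial(-V)(x_k)$. For large $k$, the point $x_k$ is interior to $U$. Steps 1–3 apply at $x_k$ with the same $q$ and give $p_k\in\operatorname{co}_q(M(x_k,\cdot);P(x_k))$. Represent each of the $q$ vectors in this inclusion by $n+1$ multipliers at its solution point. Passing to the limit with Lemma 3.4 proves (3.4). □

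**Remark 3.7** (on the form of the estimate). The convex hull at each individual solution cannot be dropped. For $\phi(x,y)=-|x|+y^2$ we have $P\equiv\{0\}$ and $M(0,0)=\{-1,1\}$, whereas $\partial(-V)(0)=[-1,1]$. Note also that (3.4) concerns the basic subdifferential, which is the one needed in optimality conditions. We make no corresponding claim for the Clarke subdifferential.

## 4. The optimistic bilevel programming problem

As in [27], the qualification conditions are expressed through the mappings

$$\begin{aligned}\Phi^K(u)&:=\{(x,y)\in\Omega\mid h(x,y)+u\in\Lambda\},\\ \Phi^S(u)&:=\{(x,y)\in\operatorname{gph}K\mid f(x,y)-\varphi(x)+u\le0\}.\end{aligned}$$

For $y\in S(\bar x)$, put

$$\begin{aligned}\mathcal N(y)&:=\bigcup_{u\in N_\Lambda(h(\bar x,y))}\partial\langle u,h\rangle(\bar x,y)+N_\Omega(\bar x,y),\\ L(y)&:=\{x^*\mid(x^*,0)\in\partial f(\bar x,y)+\mathcal N(y)\}.\end{aligned}$$

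Our assumption on the lower-level problem is the following.

**(H)** The mapping $S$ is nonempty-valued and uniformly bounded around $\bar x$. For each $y\in S(\bar x)$, the mapping $\Phi^K$ is calm at $(0,\bar x,y)$, and $(x^*,0)\in\mathcal N(y)$ implies $x^*=0$.

**Theorem 4.1** (sensitivity analysis of the lower-level and optimistic value functions). *Let (H) hold and put $q:=\kappa(S,\bar x)$. Then $\varphi$ is Lipschitz continuous near $\bar x$ and*

$$\partial(-\varphi)(\bar x)\subseteq-\operatorname{co}_q(L;S(\bar x)).\tag{4.1}$$

*Suppose in addition that $\Phi^S$ is calm at $(0,\bar x,y)$ for all $y\in S_o(\bar x)$. Then for every $x^*\in\partial\varphi_o(\bar x)$ there are $y\in S_o(\bar x)$, $r\ge0$ and $\xi\in\operatorname{co}_q(L;S(\bar x))$ such that*

$$(x^*+r\xi,0)\in\partial F(\bar x,y)+r\partial f(\bar x,y)+\mathcal N(y).$$

*Proof.* By (2.3), $N_{\operatorname{gph}K}(\bar x,y)\subseteq\mathcal N(y)$ for $y\in S(\bar x)$. By (2.2), the function $\phi=f+\delta_{\operatorname{gph}K}$ therefore satisfies (A1) and (A2), and $M(\bar x,y)\subseteq L(y)$. Theorem 3.6 gives the first assertion.

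By Lemma 3.4, the graph $\Gamma$ of $S$ over a small closed ball around $\bar x$ is compact. Wherever $\Phi^S$ is calm, (2.3) gives

$$N_\Gamma(\bar x,y)\subseteq\bigcup_{r\ge0}r\,\partial(f-\varphi)(\bar x,y)+\mathcal N(y).\tag{4.2}$$

The sum rule gives

$$\partial(f-\varphi)(\bar x,y)\subseteq\partial f(\bar x,y)+\partial(-\varphi)(\bar x)\times\{0\}.\tag{4.3}$$

Apply the inclusion in (2.5) to $F+\delta_\Gamma$, and then use (2.2) and (4.1)–(4.3). □

Let $\bar x$ be a local solution of $(P_o)$ and let $\bar y\in S_o(\bar x)$. We use partial calmness [26] in its exact penalty form. The problem is *partially calm* at $(\bar x,\bar y)$ if, for some $r\ge0$, this point locally minimizes $F+r(f-\varphi)$ on $\operatorname{gph}K\cap(X\times\mathbb R^m)$.

**Corollary 4.2** (optimality conditions for the optimistic problem). *Let $\bar x$ be a local solution of $(P_o)$ at which (H) holds. Let the problem be partially calm at $(\bar x,\bar y)$, where $\bar y\in S_o(\bar x)$, and put $q:=\kappa(S,\bar x)$. Then there are $r\ge0$, $v\in\Delta_q$, $y_s\in S(\bar x)$ and $x_s^*\in\operatorname{co}L(y_s)$, $s=1,\dots,q$, such that*

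$$\Big(r\sum_{s=1}^qv_sx_s^*,\,0\Big)\in\partial F(\bar x,\bar y)+r\partial f(\bar x,\bar y)+\mathcal N(\bar y)+N_X(\bar x)\times\{0\}.$$

*Proof.* By (H), the cone $N_{\operatorname{gph}K}(\bar x,\bar y)$ contains no nonzero vector of the form $(x^*,0)$. The intersection rule [21, Theorem 6.42] shows that the normal cone to $\operatorname{gph}K\cap(X\times\mathbb R^m)$ lies in $\mathcal N(\bar y)+N_X(\bar x)\times\{0\}$. Apply Fermat's rule and the sum rule to the penalized problem, and use (4.1). □

If $X$ is given by a calm operator constraint, then $N_X(\bar x)$ can be expanded by (2.3).

**Remark 4.3** (comparison with earlier conditions). For $q=n+1$, inclusion (4.1) is the estimate (3.12) of [27]. Our qualification conditions on (1.1) are those of [27], but we assume uniform boundedness in place of inner semicompactness. The index is easy to bound in the following cases.

(i) If $K(x)$ is convex and $f(x,\cdot)$ is quasiconvex for $x$ near $\bar x$, then $q=1$. Thus the convex combination over solutions disappears without convexity in $x$ and without inner semicontinuity.

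(ii) Suppose that the follower also has integer variables, taking at most $N$ different joint values, and that (i) holds for each of these values. Then $q\le N$.

(iii) If $m=1$, then $q$ is at most the largest number of components of the nearby solution sets.

(iv) If $K(x)$ is compact and all sublevel sets of $f(x,\cdot)$ in $K(x)$ are connected for $x$ near $\bar x$, then $q\le1+\lfloor n/2\rfloor$.

## 5. The pessimistic bilevel programming problem

For $(P_p)$, the relevant topology is that of the sets $S_p(x)$ of worst responses. We use the qualification condition (3.3) of [27], namely

$$\big[(x^*,0)\in r\,\partial(f-\varphi)(\bar x,y)+\mathcal N(y),\ r\ge0\big]\ \Longrightarrow\ x^*=0.\tag{5.1}$$

For $y\in S_p(\bar x)$, let $L_p(y)$ be the set of all $x^*$ for which there are $r\ge0$ and $\xi\in\operatorname{co}L(y)$ with

$$(x^*+r\xi,0)\in\partial(-F)(\bar x,y)+r\partial f(\bar x,y)+\mathcal N(y).$$

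This set involves the data at the single point $(\bar x,y)$ only.

**Theorem 5.1** (sensitivity analysis of the pessimistic value function). *Let (H) hold. For every $y\in S_p(\bar x)$, let $\Phi^S$ be calm at $(0,\bar x,y)$ and let (5.1) be satisfied. Put $q:=\kappa(S_p,\bar x)$. Then $\varphi_p$ is Lipschitz continuous near $\bar x$ and*

$$\partial\varphi_p(\bar x)\subseteq-\operatorname{co}_q(L_p;S_p(\bar x)).$$

*Proof.* Let $\Gamma$ be as in the proof of Theorem 4.1 and take $\phi=-F+\delta_\Gamma$. Near $\bar x$ we have $V=-\varphi_p$ and $P=S_p$, so (A1) holds.

Let $y\in S_p(\bar x)$. By (4.2) and (5.1), $(x^*,0)\in N_\Gamma(\bar x,y)$ implies $x^*=0$. Together with (2.2), this gives (A2). By the coderivative criterion [21, Theorem 9.40], it also shows that $S$ is Lipschitz-like around $(\bar x,y)$, and hence inner semicontinuous there. Lemma 3.5(iii), applied to the lower-level problem, yields $\partial\varphi(\bar x)\subseteq L(y)$. Consequently,

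$$\partial(-\varphi)(\bar x)\subseteq-\operatorname{co}L(y).$$

Combining this with (2.2), (4.2) and (4.3), we obtain $M(\bar x,y)\subseteq L_p(y)$. The result follows from Theorem 3.6. □

**Corollary 5.2** (optimality conditions for the pessimistic problem). *Let $\bar x$ be a local solution of $(P_p)$ satisfying the assumptions of Theorem 5.1, and put $q:=\kappa(S_p,\bar x)$. Then there are $v\in\Delta_q$, $y_s\in S_p(\bar x)$ and $x_s^*\in\operatorname{co}L_p(y_s)$, $s=1,\dots,q$, such that*

$$\sum_{s=1}^qv_sx_s^*\in N_X(\bar x).$$

*Proof.* Since $\varphi_p$ is Lipschitz continuous near $\bar x$, we have $0\in\partial\varphi_p(\bar x)+N_X(\bar x)$. Apply Theorem 5.1. □

**Remark 5.3** (the smooth and the quasiconcave cases). Let the data be continuously differentiable and let $K(x)=\{y\mid h(x,y)\le0\}$. Then $L(y)$ and $L_p(y)$ are convex, and Corollary 5.2 reads

$$\begin{aligned}&0\in\sum_{s=1}^qv_s\big[\nabla_xF(\bar x,y_s)-\nabla_xh(\bar x,y_s)^\top(\beta^s-r_s\gamma^s)\big]+N_X(\bar x),\\&\nabla_yF(\bar x,y_s)=r_s\nabla_yf(\bar x,y_s)+\nabla_yh(\bar x,y_s)^\top\beta^s,\\&0=\nabla_yf(\bar x,y_s)+\nabla_yh(\bar x,y_s)^\top\gamma^s.\end{aligned}$$

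Here $r_s\ge0$, and $\beta^s,\gamma^s\ge0$ are complementary to $h(\bar x,y_s)$.

For smooth or nonsmooth data, $q=1$ whenever $S(x)$ is convex and $F(x,\cdot)$ is quasiconcave for $x$ near $\bar x$. The two families of $n+1$ points in [27, Corollary 4.2(i)] are then replaced by one point.

## 6. The minmax programming problem

We now minimize

$$\psi(x):=\max_y\{F(x,y)\mid y\in K(x)\}$$

over $X$, and write $R(x)$ for the set of maximizers. With $f:=-F$ in (1.1), we have $\psi=-\varphi$ and $R=S$.

**Corollary 6.1** (optimality conditions for the minmax problem). *Let $\bar x$ be a local minimizer of $\psi$ on $X$, let (H) hold with $f=-F$, and put $q:=\kappa(R,\bar x)$. Then $\operatorname{co}_q(L;R(\bar x))$ meets $N_X(\bar x)$. In particular, if $F$ is continuously differentiable, $X=\mathbb R^n$ and $K\equiv Y$ is nonempty and compact, then*

$$\sum_{s=1}^qv_s\nabla_xF(\bar x,y_s)=0\quad\text{for some }v\in\Delta_q\text{ and }y_1,\dots,y_q\in R(\bar x).\tag{6.1}$$

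*Proof.* Combine $0\in\partial\psi(\bar x)+N_X(\bar x)$ with (4.1). In the special case, take $\Omega=\mathbb R^n\times Y$, $h=0$ and $\Lambda=\mathbb R$. Then (H) holds and $L(y)=\{-\nabla_xF(\bar x,y)\}$. □

When $F$ is convex in $x$, Theorem 3.3 also has a global consequence.

**Theorem 6.2** (a minimax theorem with a bound on the support). *Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be nonempty and compact, with $X$ convex, and let $K\equiv Y$. Assume of $F$ only that it is continuous on $X\times Y$ and convex in $x$. If $\kappa_n(R(x))\le q$ for all $x\in X$, then*

$$\min_{x\in X}\max_{y\in Y}F(x,y)=\max_{v\in\Delta_q,\ y_1,\dots,y_q\in Y}\ \min_{x\in X}\sum_{s=1}^qv_sF(x,y_s).$$

*Proof.* The inequality "$\ge$" is clear, and the maximum on the right is attained by compactness. Choose $t$ with $X\subseteq\operatorname{int}(t\mathbb B)$. On $t\mathbb B$, let $P$ be the composition of $R$ with the projection onto $X$.

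For $\varepsilon>0$ and a probability measure $\mu$ on $Y$, let $z(\mu)$ be the unique minimizer over $X$ of $\int F(\cdot,y)\,d\mu(y)+\varepsilon\|\cdot\|^2$. It depends continuously on $\mu$, and $G(x,\mu):=x-z(\mu)$ satisfies (3.1). Theorem 3.3 gives $x=z(\mu)\in X$ with $\mu$ carried by at most $q$ points of $R(x)$. Therefore

$$\int F(x',y)\,d\mu(y)\ge\psi(x)-\varepsilon t^2\ge\min_X\psi-\varepsilon t^2\quad\text{for all }x'\in X.$$

Let $\varepsilon\downarrow0$. □

For $q=n+1$, this is the theorem of Bohnenblust, Karlin and Shapley [4]. The case $q=1$ is a saddle point theorem of Debreu's type [7]. For $n=1$, connected sets $R(x)$ already give $q=1$; compare [20]. If $Y$ consists of the rank-one Hermitian projectors and $F(x,y)=\operatorname{tr}(A(x)y)$ with $A$ affine and Hermitian-valued, then the sets $R(x)$ are complex projective spaces. We obtain an optimal dual matrix of rank at most $\sqrt{n+1}$, which is the complex form of the Barvinok–Pataki bound [3, 19].

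It remains to show that the index cannot be improved. We use an extension of Carathéodory's trigonometric moment curve to spheres. Write the points of the unit sphere $\mathbb S^j$ as $(t,z)\in\mathbb R\times\mathbb R^j$, and put $e:=(1,0)$. For an integer $a\ge1$, define

$$g:\mathbb S^j\to\mathbb R^{a(j+1)},\qquad g(t,z):=\big(g^l(t,z)\big)_{l=1}^a,\qquad g^l(t,z):=\big(T_l(t),\,U_{l-1}(t)z\big),\tag{6.2}$$

where $T_l$ and $U_l$ are the Chebyshev polynomials. Thus

$$g^l(\cos\theta,\omega\sin\theta)=(\cos l\theta,\omega\sin l\theta)\quad\text{for }\|\omega\|=1.$$

The map $g$ is an embedding, since $g^1$ is the identity, and $\|g\|\equiv\sqrt a$.

**Lemma 6.3** (the moment map of a sphere). *Suppose that $j$ is odd or that $a=1$.*

(i) *A vanishing combination $\sum_sw_sg(y_s)=0$ with positive coefficients has at least $a+1$ terms. If it has exactly $a+1$ terms, then its coefficients are equal.*

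(ii) *The vector $-g(e)$ is a sum of $a$ points of $g(\mathbb S^j)$.*

(iii) *For $u\ne0$, the maximum of $\langle u,g(\cdot)\rangle$ is positive. Its set of maximizers is a finite disjoint union of points and even-dimensional spheres, with Euler characteristic at most $a$.*

*Proof.* For $a=1$, the map $g$ is the identity and the assertions are clear. Let $j$ be odd.

(i) The Fejér kernel $k(\theta):=1+2\sum_{l=1}^a(1-\frac{l}{a+1})\cos l\theta$ is nonnegative, and $k(0)=a+1$. For $y=(\cos\theta,\omega\sin\theta)$ and $y'=(\cos\theta',\omega'\sin\theta')$, we have

$$\begin{aligned}\mathcal K(y,y')&:=1+2\sum_{l=1}^a\Big(1-\frac l{a+1}\Big)\langle g^l(y),g^l(y')\rangle\\&=\frac{1+\langle\omega,\omega'\rangle}2\,k(\theta-\theta')+\frac{1-\langle\omega,\omega'\rangle}2\,k(\theta+\theta')\ \ge0,\end{aligned}$$

and $\mathcal K(y,y)=a+1$. If $\sum_sw_sg(y_s)=0$, then for every index $i$,

$$\sum_sw_s=\sum_sw_s\mathcal K(y_s,y_i)\ge(a+1)w_i.$$

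Summing over $i$ proves both assertions.

(ii) Fix $\omega$. The images of the points with $\theta=2\pi i/(a+1)$, $i=0,\dots,a$, add up to zero.

(iii) We have $\langle u,g(t,z)\rangle=\alpha(t)+\langle\gamma(t),z\rangle$, where $\alpha$ is a polynomial of degree at most $a$ and $\gamma$ is a vector polynomial of degree at most $a-1$. Since $u\ne0$, either $\gamma\not\equiv0$ or $\alpha$ is nonconstant. The function has mean zero when $\theta\in[0,\pi]$ and $\omega$ are independent and uniformly distributed. Its maximum $\lambda$ is therefore positive.

Put $\rho:=\lambda-\alpha$. On $[-1,1]$ we have $\rho(t)\ge\sqrt{1-t^2}\,\|\gamma(t)\|$, and hence

$$0\le D(t):=\rho(t)^2-(1-t^2)\|\gamma(t)\|^2\le\rho(t)^2.\tag{6.3}$$

The polynomial $D$ has degree at most $2a$, and it is not identically zero. This is clear if $\gamma\equiv0$. Otherwise, $(1-t^2)\|\gamma(t)\|^2$ vanishes to odd order at $t=1$ and so is not the square of a polynomial.

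The maximizers lie exactly over the zeros of $D$ in $[-1,1]$. There are three kinds of zeros.

- If $|t|<1$ and $\rho(t)>0$, there is one maximizer over $t$. The zero has multiplicity at least $2$, since $D\ge0$.
- If $|t|=1$, there is one maximizer and $\rho(t)=0$. By (6.3), the multiplicity is at least $2$.
- If $|t|<1$ and $\rho(t)=0$, the maximizers form a sphere of even dimension $j-1$, with Euler characteristic $2$. The nonnegative function $\rho$ vanishes to order at least $2$. By (6.3), the multiplicity is at least $4$.

Each zero thus contributes at most half its multiplicity to the Euler characteristic. The total is at most $a$. □

**Theorem 6.4** (the index cannot be lowered). *Let $n\ge1$ and let $(\beta_j)_{j\ge0}$ be a finitely supported sequence of nonnegative integers. There are a nonempty compact set $Y$ in some $\mathbb R^m$, with $b_j(Y)=\beta_j$ for all $j$, and a function $F$, linear in $x$ and affine in $y$, such that the following hold for $K\equiv Y$ and $q:=\kappa_n(Y)$.*

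(i) *The point $\bar x=0$ minimizes $\psi$ on $\mathbb R^n$, and $R(0)=Y$.*

(ii) *Every solution set $R(x)$ other than $Y$ satisfies $\kappa_n(R(x))\le q-1$.*

(iii) *Condition (6.1) cannot be satisfied at $\bar x$ with fewer than $q$ points.*

*Proof.* The number $q$ is determined by $n$ and $(\beta_j)$. If $q=1$, take a wedge of spheres with these Betti numbers and $F=0$.

Let $q\ge2$ and let $(a_j)$ attain the maximum in (1.2). Form a list of pairs $(j_i,c_i)$ as follows. For even $j$, include $(j,1)$ exactly $a_j$ times. For odd $j$ with $a_j>0$, include $(j,a_j)$ once. Then each dimension $j$ occurs at most $\beta_j$ times, and

$$\sum_ic_i=q-1,\qquad d:=\sum_ic_i(j_i+1)\le n.$$

Let $g_i$ be the map (6.2) with $(j,a)=(j_i,c_i)$. Place the target spaces of these maps as mutually orthogonal coordinate subspaces of $\mathbb R^d$, and put

$$Y_i:=g_i(\mathbb S^{j_i})\cup[0,g_i(e)].$$

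The segment meets $g_i(\mathbb S^{j_i})$ only at its endpoint, so $Y_i$ is homotopy equivalent to $\mathbb S^{j_i}$. Let $Y$ be the union of the sets $Y_i$ and of further round spheres through the origin, each lying in its own block of additional coordinates. Choose these further spheres so that exactly $\beta_j$ spheres of each dimension $j$ are present in total. Then $Y$ is homotopy equivalent to their wedge, and $b_j(Y)=\beta_j$.

Let a prime denote the first $d$ coordinates of a vector, and define

$$p:=-\frac1q\sum_ig_i(e),\qquad F(x,y):=\langle x',y'-p\rangle.$$

(i) By Lemma 6.3(ii), $p$ is the average of $q$ points of $Y$, namely the origin and $c_i$ points from each $Y_i$. Hence $\psi\ge0=\psi(0)$. Clearly $R(x)=Y$ whenever $x'=0$.

(ii) Let $x'\ne0$. By Lemma 6.3(iii), the maximum of $\langle x',y'\rangle$ over $Y$ is positive. It can therefore be attained only on those spheres $g_i(\mathbb S^{j_i})$ for which the $i$th block of $x'$ is nonzero. These spheres are disjoint. By the same lemma, $R(x)$ has no odd-dimensional cohomology and $\chi(R(x))\le\sum_ic_i=q-1$. Apply Proposition 3.1(iii).

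(iii) Suppose that $p=\sum_sv_sy_s'$ is a convex combination with positive coefficients and at most $q-1$ points $y_s\in Y$. Let $I_i$ be the set of indices $s$ with $y_s\in g_i(\mathbb S^{j_i})\setminus\{g_i(e)\}$. Projecting onto the $i$th block gives

$$\sum_{s\in I_i}v_sy_s'+\Big(\frac1q+\sigma_i\Big)g_i(e)=0,$$

where $\sigma_i\ge0$ is the contribution of the points on the segment $[0,g_i(e)]$. By Lemma 6.3(i), $|I_i|\ge c_i$. The sets $I_i$ are disjoint and $\sum_ic_i=q-1$. Hence $|I_i|=c_i$ for all $i$, every index belongs to one of these sets, and all $\sigma_i$ vanish. The equality case of Lemma 6.3(i) now gives $v_s=1/q$ for all $s$. The coefficients add up to $(q-1)/q$, a contradiction. □

Suppose that the value of $\kappa_n$ were lowered at the sequence $(\beta_j)$ and left unchanged elsewhere. By (ii), all solution sets of this example would have index at most $q-1$, and Corollary 6.1 would contradict (iii). The same example applies to Theorem 3.6 and to (4.1). With $f=0$, it also satisfies the assumptions of Theorem 5.1 and has $L_p(y)=\{-\nabla_xF(0,y)\}$, so it applies to that theorem and to Corollary 5.2. We do not claim that the number in Corollary 4.2 is optimal, since $r$ gives additional freedom there.

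**Remark 6.5** (further limits of the result). Let $e_0,\dots,e_n$ be the vertices of a simplex in $\mathbb R^n$ with barycenter $0$. In each example below, $K\equiv Y$ and $\bar x=0$ minimizes $\psi$.

(i) *The bound in Proposition 3.1(ii) is attained by a problem all of whose solution sets satisfy its hypothesis.* Let $Y$ consist of $N-1$ of the vertices, together with all faces spanned by at most $k$ of the other $n+2-N$ vertices. Take $F(x,y)=\langle x,y\rangle$. Each $R(x)$ is the intersection of $Y$ with a face of the simplex. It thus consists of at most $N-1$ isolated points and, possibly, the $(k-1)$-skeleton of a simplex, whose reduced cohomology vanishes below degree $k-1$. All barycentric coordinates of $0$ are positive, so (6.1) needs at least

$$N-1+\Big\lceil\frac{n+2-N}k\Big\rceil=N+\Big\lfloor\frac{n+1-N}k\Big\rfloor$$

points.

(ii) *The topology of $R(\bar x)$ alone is not enough.* With the same $F$ and $Y=\bigcup_{i=1}^n[e_0,e_i]$, the set $R(0)=Y$ is contractible, but (6.1) needs $n$ points.

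(iii) *Bounded Betti numbers give no bound independent of $n$ if odd classes occur.* Let $x$ range over the real symmetric $m\times m$ matrices of trace zero, let $Y=\mathbb S^{m-1}$, and put $F(x,y)=y^\top xy$. Every $R(x)$ is a sphere. Condition (6.1) reads $\sum_sv_sy_sy_s^\top=I/m$ and needs $m$ points. By Proposition 3.1(iii), two points suffice in any problem covered by Corollary 6.1 whose solution sets near $\bar x$ are points or even-dimensional spheres.

Our last example shows that the shorter multiplier rule can exclude points that satisfy the rule with $n+1$ solutions.

**Example 6.6** (a spurious stationary point is removed). Let $n=2$, $X=\mathbb R^2$ and $K\equiv[-1,1]$, and take $e_0,e_1,e_2$ as in Remark 6.5. With $t_+:=\max\{t,0\}$, put

$$F(x,y):=\langle e_0,x\rangle+y_+\langle e_1-e_0,x\rangle-(-y)_+\langle e_0-e_2,x\rangle_+.$$

Then $\psi(x)=\max\{\langle e_0,x\rangle,\langle e_1,x\rangle\}$, so $\bar x=0$ is not a local minimizer. Direct calculation at $\bar x$, with $f=-F$, gives

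$$-L(y)=\begin{cases}\{e_0+y(e_1-e_0)\}&\text{if }y\ge0,\\ [e_0,\ e_0+|y|(e_2-e_0)]&\text{if }y\le0.\end{cases}$$

These sets are convex, and their union is $[e_0,e_1]\cup[e_0,e_2]$. The convex hull of the union contains $0$, so the condition with $n+1$ points is satisfied.

The remedies in [27] do not apply. The function $-F$ is not jointly convex. Moreover, $R(x)=\{1\}$ when $\langle e_1-e_0,x\rangle>0$, and $R(x)\subseteq[-1,0]$ when $\langle e_1-e_0,x\rangle<0$. Thus $R$ is not inner semicontinuous at any point $(0,y)$.

On the other hand, $F(x,\cdot)$ is nondecreasing on $[-1,0]$ and affine on $[0,1]$. Every $R(x)$ is therefore an interval, and $\kappa(R,0)=1$. Since no set $L(y)$ contains $0$, Corollary 6.1 excludes $\bar x$.

## References

[1] A. Bahri and J.-M. Coron, *On a nonlinear elliptic equation involving the critical Sobolev exponent: the effect of the topology of the domain*, Comm. Pure Appl. Math. **41** (1988), 253–294.

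[2] I. Bárány and R. Karasev, *Notes about the Carathéodory number*, Discrete Comput. Geom. **48** (2012), 783–792.

[3] A.I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom. **13** (1995), 189–202.

[4] H.F. Bohnenblust, S. Karlin and L.S. Shapley, *Games with continuous, convex pay-off*, Contributions to the theory of games I, Princeton: Princeton University Press, 1950, pp. 181–192.

[5] G.E. Bredon, *Sheaf theory*, 2nd ed., New York: Springer, 1997.

[6] F.H. Clarke, *Optimization and nonsmooth analysis*, New York: Wiley, 1983.

[7] G. Debreu, *A social equilibrium existence theorem*, Proc. Natl. Acad. Sci. USA **38** (1952), 886–893.

[8] S. Dempe, J. Dutta and B.S. Mordukhovich, *New necessary optimality conditions in optimistic bilevel programming*, Optimization **56** (2007), 577–604.

[9] S. Dempe, B.S. Mordukhovich and A.B. Zemkoho, *Two-level value function approach to nonsmooth optimistic and pessimistic bilevel programs*, arXiv:1711.11127, 2017.

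[10] M.G. Dobbins, *A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces*, Invent. Math. **199** (2015), 287–292.

[11] S. Eilenberg and D. Montgomery, *Fixed point theorems for multi-valued transformations*, Amer. J. Math. **68** (1946), 214–222.

[12] J. Gauvin and F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Math. Program. Study **19** (1982), 101–119.

[13] R. Henrion, A. Jourani and J.V. Outrata, *On the calmness of a class of multifunctions*, SIAM J. Optim. **13** (2002), 603–618.

[14] S. Kallel and R. Karoui, *Symmetric joins and weighted barycenters*, Adv. Nonlinear Stud. **11** (2011), 117–143.

[15] B. Knudsen and S. Weinberger, *Analog category and complexity*, SIAM J. Appl. Algebra Geom. **8** (2024).

[16] I.G. Macdonald, *The Poincaré polynomial of a symmetric product*, Proc. Cambridge Philos. Soc. **58** (1962), 563–568.

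[17] B.S. Mordukhovich, N.M. Nam and H.M. Phan, *Variational analysis of marginal functions with applications to bilevel programming*, J. Optim. Theory Appl. **152** (2012), 557–586.

[18] J. Parra and D. Salas, *Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming*, arXiv:2611.27717, 2026.

[19] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. **23** (1998), 339–358.

[20] B. Ricceri, *Some topological mini-max theorems via an alternative principle for multifunctions*, Arch. Math. **60** (1993), 367–377.

[21] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis*, Berlin: Springer, 1998.

[22] W.E. Schmitendorf, *Necessary conditions and sufficient conditions for static minmax problems*, J. Math. Anal. Appl. **57** (1977), 683–693.

[23] A.S. Schwarz, *The genus of a fiber space*, Amer. Math. Soc. Transl. Ser. 2 **55** (1966), 49–140.

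[24] E.H. Spanier, *Algebraic topology*, New York: McGraw-Hill, 1966.

[25] O. Stein and A. Zemkoho, *A true single-level reformulation for pessimistic bilevel optimization*, arXiv:2609.38014, 2026.

[26] J.J. Ye and D.L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization **33** (1995), 9–27.

[27] A.B. Zemkoho, *Optimization problems with value function objectives*, preprint.
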